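# A Speed Limit for Extremum-Seeking LQR and a Complexity Threshold in the Filter Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many experiments EXP-LQR, the extremum-seeking method of Carnevale, Mimmo, and Notarstefano, needs to solve a Linear Quadratic Regulator (LQR) problem. The step size $\gamma$ and the small dither amplitude $\delta$ are constant, the initial gain is stabilizing, and the truncated costs are measured exactly over long horizons. The answer depends on the initial value $z^0$ of the filter, which has no influence on the gain in the averaged model. We prove practical convergence for step sizes up to a small multiple of $\delta$. If $\delta^2\ll\gamma\ll\delta$ and the initial gain is not optimal, then after a short transient the cost at iteration $k$ follows the ramp $\max\{J^\star,z^0-\delta^2k\}$, where $J^\star$ is the optimal cost. The slope depends on neither the plant nor the step size.

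We then optimize over all step sizes that keep the tested gains below a cost ceiling, in the worst case over $z^0\in[0,\bar z]$ and a sublevel set of initial gains. For a nonvanishing dither and almost every problem, the number of iterations needed for accuracy $r$ has order $r^{-1/2}$, up to a logarithm, if $\bar z\le J^\star$. It has order $r^{-1}$ if $\bar z>J^\star$. Finally, for $z^0=0$, we prove a nearly quadratic separation between periodic dithers and independent random dithers of constant norm.

## I. Introduction

Policy optimization solves LQR problems by updating a feedback gain directly. Its guarantees rest on the compact sublevel sets and the gradient dominance of the cost [2], [3]. In [1], this approach is combined with extremum seeking. The resulting method, EXP-LQR, perturbs the gain with a periodic dither, measures one truncated cost per iteration, subtracts a low-pass filtered cost, and demodulates. Its analysis uses first-order averaging, as do earlier discrete-time analyses [4], [5]. In the averaged system, the gain performs an approximate gradient descent that does not depend on the filter.

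Several works examine extremum seeking quantitatively. A time-delay approach gives step-size bounds for quadratic maps in [6], and higher-order averaging is used for large continuous-time gains in [7]. Filters are applied to randomized one-point methods in [8]. The recent work [9] includes guarantees for a tamed washout filter with independent probing and constant step sizes of the order of the squared amplitude. Fast rates for deterministic probing with vanishing gains are obtained in [10].

The closest work in technique is [11]. It shows, for schemes without a filter, that composing Euler steps along a periodic exploration sequence produces a drift along the gradient of the squared modulating function. The leading terms of our Lemma 3 are an instance of that computation. Related modified costs arise in the backward error analysis of stochastic gradient descent [12].

We ask how fast EXP-LQR can be made by tuning, and whether the initial value of its filter matters. Our main contribution is to show that the drift just mentioned ties the cost to the filter. This has three consequences.

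1. Convergence holds for $\gamma\le\varepsilon\delta$ with $\varepsilon$ independent of $\delta$. However, for $\delta^2\ll\gamma\ll\delta$, a filter started above $J^\star$ makes the cost descend by only about $\delta^2$ per iteration (Theorem 2).
2. Under a generic nondegeneracy condition, the best worst-case complexity over safe constant tunings with small amplitude has exponent $1/2$ if the filter never starts above $J^\star$, and exponent $1$ otherwise (Theorem 3). The choice $z^0=0$ is always on the fast side. The slow rate is witnessed by a filter initialized at the cost of the initial gain.
3. From $z^0=0$, no step size lets an independent dither of constant norm safely match the periodic one (Theorem 4). The advantage of deterministic perturbations is supported in [1] by simulations.

To our knowledge, the ramp and the threshold are new also for extremum seeking on static maps. Our lower bounds concern EXP-LQR with constant parameters, and not all methods with the same oracle. Two-point estimates [13] and decaying amplitudes [14] lead to different rates.

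Section II states a general result on filtered extremum seeking. Section III describes the problem, and Section IV gives the results for EXP-LQR. Section V contains the analysis, and Section VI an exactly solvable example. Technical proofs are in the Appendix.

*Notation.* Matrices in $\mathbb R^{m\times n}$ are identified with vectors in $\mathbb R^{mn}$ through the Frobenius inner product. We write $[x]_+:=\max\{x,0\}$. The letters $c,C$ denote positive constants that may change between occurrences, and $O(x)$ denotes a quantity of norm at most $Cx$. Constants never depend on $\gamma$, $\delta$, the horizon $T$, the accuracy $r$, or the iteration index.

## II. Preliminaries: Filtered Extremum Seeking Beyond First-Order Averaging

For a cost $V$ on $\mathbb R^d$, consider the system

$$
e^k=V(\theta^k+\delta D^k)-y^k,\qquad y^{k+1}=y^k+\gamma e^k,\qquad \theta^{k+1}=\theta^k-\frac{2\gamma}{\delta}e^kD^k, \tag{1}
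$$

with $\gamma,\delta>0$. We use the parameters

$$
\eta:=\gamma/\delta,\qquad \lambda:=\gamma/\delta^2,\qquad \ell:=\log(2+\lambda), \tag{2}
$$

which satisfy $\lambda\delta=\eta$ and $\gamma\lambda=\eta^2$.

**Assumption 1 (Dither).** The sequence $D^k\in\mathbb R^d$ is $N$-periodic and, for all $\xi\in\mathbb R^d$,

$$
\sum_{k=0}^{N-1}\langle \xi,D^k\rangle=0,\qquad \sum_{k=0}^{N-1}\langle \xi,D^k\rangle^2=\frac N2\|\xi\|^2,\qquad \sum_{k=0}^{N-1}\langle \xi,D^k\rangle^3=0. \tag{3}
$$

These are the orthonormality conditions of [1], in the form used in the proof of [5, Lemma 1]. One example is $D^k_p=\sin(2\pi(2p-1)k/N+1)$, $p=1,\dots,d$, with $N=4d$. This dither never vanishes.

**Assumption 2 (Regular Cost).** There are $a,\rho>0$, $L\ge\max\{1,a\}$, and a compact set $\Theta\ni0$, with closed $\rho$-neighborhood $\Theta_\rho$, such that:

(a) $V$ is $C^3$ around $\Theta_\rho$, and its derivatives of orders one to three are bounded by $L$ on $\Theta_\rho$;

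(b) $\Theta=\{\theta\in\Theta_\rho\mid V(\theta)\le a\}$;

(c) $V(0)=0$ and, for all $\theta\in\Theta$,

$$
\|\theta\|^2\le LV(\theta),\qquad V(\theta)/L\le\|\nabla V(\theta)\|^2\le LV(\theta). \tag{4}
$$

Convexity is not required.

**Theorem 1.** Let Assumptions 1 and 2 hold. There exist $\varepsilon,c,C>0$, depending only on $a,\rho,L$, and the dither, such that the following holds whenever $\delta\le\varepsilon$, $\gamma\le\varepsilon\delta$, $\theta^0\in\Theta$, and $y^0\in[-L,a]$.

(i) For all $k$, both $\theta^k$ and $\theta^k+\delta D^k$ belong to $\Theta_\rho$.

(ii) For all $k$,

$$
\|\theta^k\|\le C\exp(-c\gamma(k-k_\star))+C\delta^2,\qquad k_\star:=(1+C\eta)\frac{[y^0]_+}{\delta^2}+\frac{C\ell}{\gamma}. \tag{5}
$$

(iii) Suppose that $V(\theta^0)\ge v>0$, and allow $\varepsilon$ and $C$ to depend also on $v$. Then, for all $k\ge C\ell/\gamma$,

$$
\big|V(\theta^k)-[y^0-\delta^2k]_+\big|\le C(\eta+\ell/\lambda). \tag{6}
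$$

Theorem 1 is proved in Section V-C. It places no restriction on $\lambda$ itself, which may be arbitrarily small or large.

## III. Problem Setup

### A. Data-Driven LQR

Consider the plant $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, and the cost matrices $Q$ and $R$. All four matrices are unknown to the algorithm.

**Assumption 3 (System and Cost Matrices).** The pair $(A,B)$ is controllable, and $Q$ and $R$ are symmetric positive definite.

Let $F_K:=A+BK$, and let $\mathcal K$ be the open set of gains for which $F_K$ is Schur. Running $n$ experiments of length $T\ge1$ with $u_t=Kx_t$ provides

$$
J_T(K):=\frac1{2n}\sum_{t=0}^{T-1}\operatorname{Tr}\big((F_K^t)^\top(Q+K^\top RK)F_K^t\big).
$$

On $\mathcal K$, the infinite-horizon cost is $J:=\lim_{T\to\infty}J_T$. We have $J_T\le J$ on $\mathcal K$, and $J_T\ge\underline J:=\operatorname{Tr}(Q)/(2n)$ everywhere.

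We use the following standard facts [2], [3]. The sets $\mathcal S(\alpha):=\{K\in\mathcal K\mid J(K)\le\alpha\}$ are compact. The optimal gain $K^\star$ is the only stationary point of $J$. With $J^\star:=J(K^\star)$, completing the square gives

$$
J(K)-J^\star=\frac1{2n}\operatorname{Tr}\big((K-K^\star)^\top H(K-K^\star)W_K\big). \tag{7}
$$

Here $H:=R+B^\top P^\star B$, $P^\star$ is the stabilizing Riccati solution, and $W_K:=\sum_{t\ge0}F_K^t(F_K^t)^\top\succeq I$. In particular, $\nabla^2J(K^\star)\succ0$. Identity (7) only requires stabilizability.

### B. The Algorithm and Its Complexity

EXP-LQR [1] is the iteration

$$
e^k=J_T(K^k+\delta D^k)-z^k,\qquad z^{k+1}=z^k+\gamma e^k,\qquad K^{k+1}=K^k-\frac{2\gamma}{\delta}e^kD^k. \tag{8}
$$

Fix an initial level and a ceiling with $J^\star<J_{\rm in}<J_{\max}$. Also fix $\bar z\in[0,J_{\rm in}]$ and an amplitude bound $\bar\delta>0$.

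**Definition 1.** The complexity $\mathsf N(r)$ is the least $k_0$ for which there exist $\gamma>0$, $\delta\in(0,\bar\delta]$, and $\bar T$ such that

$$
K^k+\delta D^k\in\mathcal S(J_{\max})\quad\text{for all }k\ge0,\qquad \|K^k-K^\star\|\le r\quad\text{for all }k\ge k_0, \tag{9}
$$

for every $T\ge\bar T$, $K^0\in\mathcal S(J_{\rm in})$, and $z^0\in[0,\bar z]$.

The tuning may depend on the plant and on $r$. As in [1], it must work for all sufficiently long experiments.

## IV. EXP-LQR: Speed Limit and Complexity

For large $T$, the cost $J_T$ has a unique minimizer $K_T^\star$ on $\mathcal S(J_{\max})$, with value $J_T^\star\le J^\star$. Both converge geometrically to their infinite-horizon counterparts (Lemma 2).

**Theorem 2 (Speed Limit).** Let Assumptions 1 and 3 hold. There exist $\varepsilon,c,C>0$ and $\bar T$ such that the following holds whenever $\delta\le\varepsilon$, $\gamma\le\varepsilon\delta$, $T\ge\bar T$, $K^0\in\mathcal S(J_{\rm in})$, and $z^0\in[0,J_{\rm in}]$.

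(i) All gains $K^k$ and $K^k+\delta D^k$ belong to $\mathcal S(J_{\max})$.

(ii) For all $k$,

$$
\|K^k-K_T^\star\|\le C\exp(-c\gamma(k-k_\star))+C\delta^2,\qquad k_\star:=(1+C\eta)\frac{[z^0-J_T^\star]_+}{\delta^2}+\frac{C\ell}{\gamma}. \tag{10}
$$

(iii) Suppose that $J(K^0)\ge J^\star+v$ with $v>0$, and allow $\varepsilon,C,\bar T$ to depend also on $v$. Then, for all $k\ge C\ell/\gamma$,

$$
\big|J_T(K^k)-\max\{J_T^\star,\,z^0-\delta^2k\}\big|\le C(\eta+\ell/\lambda). \tag{11}
$$

**Corollary 1 (Ramp Law).** Let Assumptions 1 and 3 hold, and fix $K^0\in\mathcal K\setminus\{K^\star\}$ and $z^0\ge0$. If $\gamma/\delta\to0$, $\gamma/\delta^2\to\infty$, and $T\to\infty$, then

$$
J\big(K^{\lfloor t/\delta^2\rfloor}\big)\to\max\{J^\star,\,z^0-t\}\qquad\text{for every }t>0.
$$

Both results are proved in Section V-C. First-order averaging would predict the limit $J^\star$ for every $t>0$, since the elapsed gradient-flow time $\lambda t$ diverges. The true limit depends on $z^0$ and not on $K^0$. In particular, if $z^0>J(K^0)$, the algorithm first raises the cost to about $z^0$.

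The lower bounds need the dither to cause a bias of order $\delta^2$.

**Assumption 4 (Nondegeneracy).** $D^k\ne0$ for all $k$, and

$$
b:=\sum_{k=0}^{N-1}\nabla^3J(K^\star)[D^k,D^k,D^k]\,D^k\ne0.
$$

**Lemma 1 (Genericity).** For all $m,n$ and every dither satisfying Assumption 1, we have $b\ne0$ for Lebesgue-almost every $(A,B,Q,R)$ satisfying Assumption 3.

Lemma 1 is proved in Appendix A.

**Theorem 3 (Complexity Threshold).** Let Assumptions 1, 3, and 4 hold. Fix $\bar z\in[0,J_{\rm in}]$, and let $\bar\delta$ be sufficiently small. There exist $c,C>0$ such that, for all sufficiently small $r$,

$$
\begin{aligned}
c\,r^{-1/2}&\le\mathsf N(r)\le C\,r^{-1/2}\log(1/r)&&\text{if }\bar z\le J^\star,\\
c\,r^{-1}&\le\mathsf N(r)\le C\,r^{-1}&&\text{if }\bar z>J^\star.
\end{aligned}
$$

The upper bounds do not need Assumption 4. They are attained with $\gamma$ and $\delta$ proportional to $\sqrt r$ and with $\bar T=O(\log(1/r))$.

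Theorem 3 is proved in Section V-D. Its lower bounds cover every step size, including those outside the range of Theorem 2.

By (10), a periodic dither with $z^0=0$ and $\gamma=\varepsilon\delta$ safely reaches an $O(\delta^2)$ neighborhood of $K_T^\star$ in $O(\delta^{-1}\log(1/\delta))$ iterations. An independent dither of the same power needs order $\delta^{-2}$ iterations to make any fixed amount of safe progress.

**Theorem 4 (Independent Dithers).** Let Assumption 3 hold. In (8), let $z^0=0$, and let the $D^k$ be independent, zero-mean random matrices with $\|D^k\|^2=mn/2$. For all $r_0>0$ and $p\in(0,1)$, there exist $c_0,\delta_0>0$ with the following property. For all $\delta\le\delta_0$, $\gamma>0$, $T\ge1$, and $K^0\in\mathcal S(J_{\rm in})$, with probability at least $1-p$, at least one of these events occurs:

(a) $K^k+\delta D^k\notin\mathcal S(J_{\max})$ for some $k\le\delta^{-2}$;

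(b) $\|K^k-K^0\|<r_0$ for all $k\le c_0\delta^{-2}$.

Theorem 4 is proved in Appendix H.

**Remark 1.** The statement of [1, Theorem 2] lets $\gamma$ and $\delta$ range over independent intervals. Its bound on $\gamma$ must be read as depending on $\delta$. Indeed, for a scalar plant with $z^0=0$, $D^0\ne0$, and fixed $\gamma$, the gain $K^1$ leaves the bounded set $\mathcal K$ as $\delta\to0$. Theorem 2 and Step 1 of Section V-D show that, when $D^0\ne0$, the largest step size compatible with a cost ceiling has exactly the order of $\delta$.

## V. Analysis of EXP-LQR

### A. Preliminary Approximation Results

The first lemma places the truncated cost in the setting of Section II, uniformly in $T$.

**Lemma 2 (Regularity of the Truncated Cost).** Let Assumption 3 hold. On every compact subset of $\mathcal K$, $J_T\to J$ geometrically in $C^3$. Moreover, there are $\bar T$ and $q\in(0,1)$ such that the following holds for $T\ge\bar T$.

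(a) The minimizer $K_T^\star$ is unique, and $\|K_T^\star-K^\star\|+|J_T^\star-J^\star|\le Cq^T$.

(b) The function $V_T(\theta):=J_T(K_T^\star+\theta)-J_T^\star$ satisfies Assumption 2 with constants independent of $T$. In addition, $L\ge J^\star$, $a\ge J_{\rm in}-J_T^\star$, and

$$
\mathcal S(J_{\rm in})\subset K_T^\star+\Theta\subset K_T^\star+\Theta_\rho\subset\mathcal S(J_{\max}).
$$

(c) There is $s_0>0$, independent of $T$, such that for $s\in(0,s_0]$ the function $s^{-2}V_T(s\theta)$ satisfies Assumption 2 with $a=\rho=1$ and with $L$ independent of $s$ and $T$. It takes the value $1$ on its set $\Theta$.

Lemma 2 is proved in Appendix B.

In Lemmas 3–7 we consider (1) under Assumptions 1 and 2, with $\delta,\eta\le\varepsilon$. We decrease $\varepsilon\le1$ finitely many times, and the other constants do not depend on it. A subscript $j$ denotes a value at iteration $jN$. We set

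$$
h:=N\gamma,\quad t_j:=hj,\quad V_j:=V(\theta_j),\quad g_j:=\nabla V(\theta_j),\quad E_j:=V_j-y_j,
$$

$$
X_j:=\lambda V_j,\quad Y_j:=\lambda y_j,\quad \nu_j:=\lambda E_j=X_j-Y_j,
$$

$$
w_j:=1+\nu_j,\quad M_j:=1+|\nu_j|,\quad \Pi_j:=1+\lambda\|g_j\|^2.
$$

When considering one period, we drop $j$ and mark the next value by a superscript $+$.

**Lemma 3 (Period Map).** Let $\theta\in\Theta$ and $|y|\le2L$ at the start of a period. All iterates and tested points of that period, as well as $\theta^+$, belong to $\Theta_\rho$. The iterates satisfy

$$
\|\theta^k-\theta\|\le C\eta\,(|E|+\delta\|g\|+\delta^2). \tag{12}
$$

Moreover, for a skew-symmetric matrix $\Omega$ depending only on the dither,

$$
\theta^+-\theta=-hwg+h\nu\,\Omega g+h\,O\big(\delta^2+\eta M(\|g\|+|E|)\big), \tag{13a}
$$

$$
y^+-y=hE+h\,O\big(\delta^2+\eta|E|+\gamma\|g\|\big), \tag{13b}
$$

$$
V^+-V=-hw\|g\|^2+h\,O\big(\eta M(\|g\|^2+E^2)+\delta^2\|g\|+\delta^4\big). \tag{13c}
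$$

Lemma 3 is proved in Appendix C. It shows the mechanism behind our results. The vector $wg$ is the gradient in $\theta$ of the penalized cost

$$
V(\theta)+\tfrac\lambda2\big(V(\theta)-y\big)^2,
$$

and first-order averaging discards the penalty. To leading order, descent stops when the cost is $1/\lambda$ below the filter. The filter then decreases by $\gamma/\lambda=\delta^2$ per iteration.

Since $g$ and $E$ are bounded, (2) and (13) give

$$
hM+h\Pi\le C\eta,\qquad |V^+-V|\le ChM, \tag{14a}
$$

$$
Y^+-Y=h\nu+O(h\eta M), \tag{14b}
$$

$$
X^+-X=-hw(\Pi-1)+O\big(h\eta M(\Pi+\lambda E^2)\big). \tag{14c}
$$

### B. Period Map Analysis

From now on, $\theta_0\in\Theta$ and $y_0\in[-L,a]$. The next lemma ensures that Lemma 3 applies to every period.

**Lemma 4 (Invariance).** For all $j$, we have $\theta_j\in\Theta$ and $|y_j|\le2L$.

The trajectory then goes through three phases: the cost approaches the filter, they descend together, and they converge exponentially.

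**Lemma 5 (Capture).** There is a first index $j_1$ with $\nu_{j_1}\in[-2,1]$, and $\nu_j\in[-2,1]$ for all $j\ge j_1$. Moreover,

$$
Y_{j_1}+t_{j_1}\le[Y_0]_++C\ell. \tag{15}
$$

If $V_0\ge v>0$, and $\varepsilon,C$ may depend on $v$, then also $t_{j_1}\le C\ell$ and $Y_{j_1}\ge Y_0-C$.

**Lemma 6 (Ramp).** There is a first index $j_2\ge j_1$ with $X_{j_2}<1$, and

$$
Y_j\ge Y_{j_1}-(1+C\eta)(t_j-t_{j_1})-1\qquad\text{for }j\ge j_1, \tag{16a}
$$

$$
Y_j\le[Y_0]_+-(1-C\eta)t_j+C\ell\qquad\text{for }j_1\le j\le j_2. \tag{16b}
$$

**Lemma 7 (Exponential Tail).** For all $j\ge j_2$, we have $X_j\le C$ and

$$
V_j+y_j^2\le C\exp(-c(t_j-t_{j_2}))+C\delta^4.
$$

Lemmas 4–7 are proved in Appendices D–G.

### C. Proofs of Theorems 1 and 2 and Corollary 1

Claim (i) of Theorem 1 follows from Lemmas 3 and 4.

For $j\ge j_1$, we have $Y_j=X_j-\nu_j\ge-1$. Hence (16b) gives $t_{j_2}\le(1+C\eta)[Y_0]_++C\ell$, that is, $Nj_2\le k_\star$. During a period $j\ge j_2$, (4) and (12) give

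$$
\|\theta^k\|\le C(V_j+y_j^2)^{1/2}+C\delta^2.
$$

Lemma 7 now yields (5) for $k\ge Nj_2$. For smaller $k$, (5) follows from the boundedness of $\Theta_\rho$. This proves (ii).

For (iii), Lemma 5 gives $t_{j_1}\le C\ell$. We claim that

$$
\big|X_j-[Y_0-t_j]_+\big|\le C(\ell+\eta\lambda)\qquad\text{for }j\ge j_1. \tag{17}
$$

Recall that $|X_j-Y_j|\le2$ and $Y_0\le a\lambda$. The lower bound on $X_j$ is trivial if $t_j\ge Y_0$. Otherwise $t_j\le a\lambda$, and it follows from (16a) and $Y_{j_1}\ge Y_0-C$. The upper bound follows from Lemma 7 if $j\ge j_2$. If $j\le j_2$, it follows from (16b), because

$$
[Y_0]_+-(1-C\eta)t_j\le[Y_0-t_j]_++C\eta a\lambda.
$$

Dividing (17) by $\lambda$ gives (6) at $k=jN$. Within a period, $V$ changes by $O(\eta)$ and the ramp by at most $N\delta^2=N\gamma/\lambda\le C\ell/\lambda$. This proves Theorem 1.

Theorem 2 follows from Lemma 2(b), with $\theta=K-K_T^\star$ and $y=z-J_T^\star$. For its last claim, note that $V_T(\theta^0)\ge v/2$ for large $T$.

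For Corollary 1, choose $J_{\rm in}>\max\{J(K^0),z^0\}$. We have $\delta=\eta/\lambda\to0$ and $\ell/\lambda\to0$. Thus (11) eventually applies at $k=\lfloor t/\delta^2\rfloor$, and its right-hand side vanishes. Finally, $J_T\to J$ uniformly on $\mathcal S(J_{\max})$. ∎

### D. Proof of Theorem 3

For the upper bounds, take $\delta=c\sqrt r$ with $c$ small and $\gamma=\varepsilon\delta$. Choose $\bar T=O(\log(1/r))$ so that the errors in Lemma 2(a) are at most $r/3$. By Theorem 2,

$$
\mathsf N(r)\le C\,\frac{[\bar z-J^\star]_++r}{r}+Cr^{-1/2}\log(1/r),
$$

which gives both upper bounds.

For the lower bounds, let $(\gamma,\delta,\bar T,k_0)$ satisfy Definition 1, with $\bar\delta\le1$. We may take $T$ as large as needed.

*Step 1: the step size is $O(\delta)$.* Take $z^0=0$. Then $\|K^1-K^0\|\ge2\eta\underline J\|D^0\|$. The first two tested gains lie in the compact set $\mathcal S(J_{\max})$. Hence $\eta\le\bar\eta$ for a constant $\bar\eta$ independent of $\bar\delta$. We take $\bar\delta\le1/\bar\eta$, so that $\gamma\le1$.

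*Step 2: the amplitude is $O(\sqrt r)$.* For $k\ge k_0$, we have $\|K^{k+1}-K^k\|\le2r$. Since $D^k\ne0$,

$$
\eta|e^k|\le Cr,\qquad |z^{k+1}-z^k|\le C\delta r. \tag{18}
$$

We may assume $r\le\delta^2$, as otherwise there is nothing to prove. Take $T$ so large that $|J_T-J|\le\delta r$ on $\mathcal S(J_{\max})$. Within distance $O(\delta)$ of $K^\star$, we have $\nabla J=O(\delta)$. Hence, throughout any period starting at $jN\ge k_0$,

$$
e^k=J(K^\star+\delta D^k)-z^{jN}+O(\delta r).
$$

Expanding at $K^\star$ and using (3), we obtain

$$
K^{(j+1)N}-K^{jN}=-2\eta\Big(\frac{\delta^3}{6}\,b+O(\delta^4+\delta r)\Big),
$$

uniformly in $j$. The sequence $\langle b,K^{jN}\rangle$ is bounded, so necessarily $\delta^3\|b\|\le C(\delta^4+\delta r)$. For small $\bar\delta$, this gives

$$
\delta^2\le Cr. \tag{19}
$$

*Step 3: $k_0\ge cr^{-1/2}$.* Take $z^0=0$ and a fixed $K^0\in\mathcal S(J_{\rm in})\setminus\{K^\star\}$. Since $\gamma\le1$, (9) gives $z^k\in[0,J_{\max}]$ and $|e^k|\le J_{\max}$.

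If $z^{k_0}\ge\underline J/2$, then $k_0\ge c/\gamma\ge cr^{-1/2}$ by Steps 1 and 2. Otherwise $e^{k_0}\ge\underline J/2$, and (18) gives $\eta\le Cr$. Each iteration then moves the gain by $O(r)$, so $k_0\ge c/r$ for small $r$.

*Step 4: $k_0\ge c/r$ if $\bar z>J^\star$.* The constant $\bar\eta$ need not be small, so we rescale. The variables

$$
\theta=(K-K_T^\star)/s,\qquad y=(z-J_T^\star)/s^2
$$

obey (1) with the cost of Lemma 2(c), the same $\gamma$, and amplitude $\tilde\delta=\delta/s$. The parameters (2) become $\tilde\eta=s\eta$ and $\tilde\lambda=s^2\lambda$.

Let $\varepsilon$ be the constant of Lemmas 3–7 for this family of costs, small enough that $C\varepsilon\le1$ in (16a). Fix a small $s$ with $s\bar\eta\le\varepsilon$ and $s^2\le\bar z-J^\star$. Then take $\bar\delta\le s\varepsilon$.

Choose $\theta_0\in\Theta$ with $V_0=y_0=1$. In the original variables, $z^0=J_T(K^0)=J_T^\star+s^2\in[0,\bar z]$. Also $K^0\in\mathcal S(J_{\rm in})$ for small $s$ and large $T$. Since $\nu_0=0$, we have $j_1=0$.

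If $\tilde\lambda\ge12$, then (16a) and $X_j\ge Y_j-2$ give

$$
V_j\ge1-2\tilde\delta^2jN-3/\tilde\lambda\ge3/4-2\tilde\delta^2jN.
$$

If $\tilde\lambda<12$, then (14a) and $M\le3$ give $|V^+-V|\le C\gamma\le C\tilde\delta^2$. In both cases, $V_j\ge1/2$ whenever $jN\le c/\tilde\delta^2$.

At these times $\|\theta_j\|\ge1/(2L)$, and so $\|K^{jN}-K^\star\|\ge s/(2L)-Cq^T>r$ for small $r$ and large $T$. Therefore $k_0\ge cs^2/\delta^2-N$, and (19) completes the proof. ∎

## VI. An Exactly Solvable Example

The speed limit can be checked by hand on a linear cost, which models any smooth cost locally away from its stationary points. In (1), take $d=1$, $V(\theta)=g\theta$ with $g\ne0$, and $D^k=(-1)^k/\sqrt2$. Then

$$
e^{k+1}=(1-\gamma)e^k-(-1)^k\sqrt2\,g\,(\eta e^k+\delta).
$$

The multiplier over one period is $(1-\gamma)^2-2g^2\eta^2$. If $\gamma<1$ and $2g^2\eta^2<1$, every solution therefore converges to a periodic one, $e^k=\bar e+(-1)^k\tilde e$. Substitution gives

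$$
\gamma\bar e=-\sqrt2\,g\eta\,\tilde e,\qquad (2-\gamma)\tilde e=\sqrt2\,g(\eta\bar e+\delta).
$$

The asymptotic mean decrease of the cost per iteration is $\omega:=-\gamma\bar e$. It satisfies exactly

$$
\frac1\omega=\frac{1-\gamma/2}{\gamma g^2}+\frac1{\delta^2}.
$$

For small $\gamma$, the first term is the prediction of first-order averaging. The second keeps $\omega$ below $\delta^2$, whatever the slope and the step size in the stated range.

## VII. Conclusions

We analyzed EXP-LQR for step sizes up to the order of the dither amplitude. A second-order term ties the cost to the filter and, for $\delta^2\ll\gamma\ll\delta$, produces a ramp of slope $-\delta^2$. For nondegenerate problems, the exponent of the best safe small-amplitude tuning doubles when the filter may start above the optimal cost. Initializing the filter at zero avoids this loss and requires no knowledge of the plant. The logarithmic gap in the first case of Theorem 3 remains open. We have not tracked how the constants depend on the dimension, nor treated measurement noise.

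## Appendix

### A. Proof of Lemma 1

The set of data with $(A,B)$ stabilizable and $Q,R\succ0$ is open. It is connected, because $(tA,B)$ is stabilizable for $t\in[0,1]$ and every pair $(0,B)$ is stabilizable. On this set, $P^\star$ is real analytic by the implicit function theorem, since $F_{K^\star}$ is Schur. The cost $J$ is rational in the gain and the data. Thus $b$ is real analytic, and it suffices to find one point where it is nonzero.

Let $\mathbf e\in\mathbb R^n$ and $\mathbf f\in\mathbb R^m$ be the first canonical vectors. Take $A=\mathbf e\mathbf e^\top$, $B=\mathbf e\mathbf f^\top$, $Q=I$, and $R=I$. Then $F_{K^\star}=\varphi\,\mathbf e\mathbf e^\top$ with $\varphi=1/(1+P^\star_{11})\in(0,1)$. For small $D$,

$$
W_{K^\star+D}=I+\frac{\|\varphi\mathbf e+D^\top\mathbf f\|^2}{1-(\varphi+D_{11})^2}\,\mathbf e\mathbf e^\top.
$$

The linear part in $D$ is $2\varphi(1-\varphi^2)^{-2}D_{11}\mathbf e\mathbf e^\top$. By (7), $\nabla^3J(K^\star)[D,D,D]$ is a fixed positive multiple of $D_{11}(D\mathbf e)^\top H(D\mathbf e)$. Hence $b_{11}$ is a positive multiple of

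$$
\sum_{k=0}^{N-1}(D^k_{11})^2\,(D^k\mathbf e)^\top H(D^k\mathbf e),
$$

which is positive by (3). ∎

### B. Proof of Lemma 2

Every compact subset of $\mathcal K$ has a compact complex neighborhood on which the spectral radius of $F_K$ is less than some $q<1$. The resolvent integral gives $\|F_K^t\|\le Cq^t$ there. The polynomials $J_T$ therefore converge geometrically on that neighborhood, and Cauchy's estimates give the claim for the derivatives.

Choose $\mu>0$ and a closed ball $\mathcal B\subset\mathcal S(J_{\rm in})$ centered at $K^\star$ on which $\nabla^2J\succeq2\mu I$. On $\mathcal S(J_{\max})\setminus\operatorname{int}\mathcal B$, both $J-J^\star$ and $\|\nabla J\|$ are bounded away from zero. For large $T$, the cost $J_T$ is thus $\mu$-strongly convex on $\mathcal B$, and its minimizer over $\mathcal S(J_{\max})$ is unique and interior to $\mathcal B$. Moreover, $\|K_T^\star-K^\star\|\le\|\nabla J_T(K^\star)\|/\mu$. This proves (a).

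On $\mathcal B$, the quantities $V_T$, $\|\theta\|^2$, and $\|\nabla V_T\|^2$ are comparable, uniformly in $T$. On the rest of $\mathcal S(J_{\max})$, they are bounded above and away from zero. Hence (4) holds on all of $\mathcal S(J_{\max})-K_T^\star$ for large $L$.

Fix $a$ and $J'$ with $J_{\rm in}<J^\star+a<J'<J_{\max}$, and set

$$
\Theta:=\{\theta\in\mathcal S(J_{\max})-K_T^\star\mid V_T(\theta)\le a\}.
$$

For large $T$, we have $\mathcal S(J_{\rm in})\subset K_T^\star+\Theta\subset\mathcal S(J')$. Choosing $\rho$ so that the $\rho$-neighborhood of $\mathcal S(J')$ lies in $\mathcal S(J_{\max})$ proves (b).

For small $s$, the function $s^{-2}V_T(s\theta)$ is $\mu$-strongly convex on the ball of radius $\sqrt{2/\mu}+1$. It vanishes at the origin together with its gradient. Its second and third derivatives are bounded on that ball, uniformly in $s$ and $T$. Its unit sublevel set in the ball lies within radius $\sqrt{2/\mu}$, and taking it as $\Theta$ proves (c). ∎

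### C. Proof of Lemma 3

Number the iterations of the period from zero. Set $p^i:=\theta^i-\theta$ and $\beta:=|E|+\delta\|g\|+\delta^2\le C$.

Suppose that $e^l=O(\beta)$ for $l<i$. Then $p^i=O(\eta\beta)$ and $y^i-y=O(\gamma\beta)$. For small $\varepsilon$, both $\theta^i$ and $\theta^i+\delta D^i$ are within distance $\rho$ of $\theta$. Taylor's formula gives

$$
e^i=E+\langle g,p^i+\delta D^i\rangle+\tfrac{\delta^2}{2}\nabla^2V(\theta)[D^i,D^i]+O(\delta^3+\gamma\beta+\eta^2\beta^2). \tag{20}
$$

Thus $e^i=O(\beta)$. This induction has $N$ steps, and it proves the inclusions and (12). Summing (20) and using (3) gives $y^+-y=hE+hO(\delta^2+\eta\beta)$, which implies (13b).

By (20), $e^i=E+O(\delta+\eta\beta)$. Hence

$$
p^i=-2\eta ES^i+O\big(\eta(\delta+\eta\beta)\big),\qquad S^i:=\sum_{l<i}D^l.
$$

Define the linear map $\Gamma\xi:=\sum_{i=0}^{N-1}\langle\xi,S^i\rangle D^i$. By (3),

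$$
\langle\xi,\Gamma\xi\rangle=\tfrac12\Big(\sum_i\langle\xi,D^i\rangle\Big)^2-\tfrac12\sum_i\langle\xi,D^i\rangle^2=-\tfrac N4\|\xi\|^2.
$$

Therefore $\Gamma=\frac N4(\Omega-I)$ with $\Omega$ skew-symmetric.

Insert (20) into $\theta^+-\theta=-2\eta\sum_ie^iD^i$. By (3) and polarization, the constant term and the Hessian term sum to zero, while $\sum_i\langle g,D^i\rangle D^i=Ng/2$. We obtain

$$
\theta^+-\theta=-hg+4\eta^2E\,\Gamma g+h\,O\big(\delta^2+\eta(1+\lambda\beta)(\beta+\|g\|)\big).
$$

Now $N\eta^2E=h\nu$, $1+\lambda\beta\le CM$, and $\eta M\delta^2\le\delta^2+\eta|E|$. This proves (13a).

Finally, $V^+-V=\langle g,\theta^+-\theta\rangle+O(\|\theta^+-\theta\|^2)$. We have $\langle g,\Omega g\rangle=0$, $2\|g\||E|\le\|g\|^2+E^2$, and $hM=N(\gamma+\eta^2|E|)\le C\eta$. Together with (13a), these give (13c). ∎

### D. Proof of Lemma 4

By (13b), we can write $y^+=y+\tilde h(E+\zeta)$ with $\tilde h\in[h/2,2h]$ and $|\zeta|\le\sigma:=C_1(\delta^2+\gamma)$, for a fixed $C_1$. For small $\varepsilon$,

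$$
2h\le1,\qquad \sigma\le L,\qquad \lambda\sigma=C_1(\gamma+\eta^2)\le1/4.
$$

We show that $\Theta\times[-L,a+\sigma]$ is invariant. The value $y^+$ is a convex combination of $y$ and $V+\zeta\in[-\sigma,a+\sigma]$, so it stays in the interval. Since $\theta^+\in\Theta_\rho$, by Assumption 2(b) it remains to prove $V^+\le a$. There are three cases.

- If $V\le a/2$, this follows from (14a).
- If $V>a/2$ and $\nu\ge-1/2$, then $w\ge M/3$ and $\|g\|^2\ge a/(2L)$. The remainder in (13c) is $O(hM(\eta+\delta^2))$, so $V^+\le V$.
- If $\nu<-1/2$, then $|E|>1/(2\lambda)\ge2\sigma$, and so $V=y-|E|\le a-|E|/2$. Also $M\le3\lambda|E|$. Hence (14a) gives $|V^+-V|\le C\eta^2|E|\le|E|/2$. ∎

### E. Proof of Lemma 5

If $\nu\in[-2,1]$, then $M\le3$ and $\lambda E^2=|\nu||E|\le C$. Subtracting (14b) from (14c) gives

$$
w^+=(1-h\Pi)\,w+h\Pi\,\big(\Pi^{-1}+O(\eta)\big),\qquad h\le h\Pi\le1. \tag{21}
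$$

Thus $w^+$ is a convex combination of $w\in[-1,2]$ and a number in $[-C\eta,1+C\eta]$. This proves that the strip $\nu\in[-2,1]$ is invariant.

For any $\nu$, (14) gives $|\nu^+-\nu|\le C\eta(1+|\nu|)$. Hence $\nu$ cannot jump across the strip. If $\nu_0$ is in the strip, all claims are trivial. Otherwise there are two cases.

*Case 1: $\nu>1$ until the strip is entered.* By (14b),

$$
h\nu/2\le Y^+-Y\le2h\nu,
$$

so $Y$ increases. While $Y<0$, we have $\nu\ge\max\{1,-Y\}\ge(1-Y)/2$. Hence $1-Y^+\le(1-h/4)(1-Y)$. Since $1-Y_0\le1+L\lambda$, this stage lasts at most $C\ell/h$ periods. If it occurs, it ends with $Y\le1$, because $2h\nu\le1$ by (14a).

While $Y\ge0$, we have $0<E\le V$. Thus $E^2\le aL\|g\|^2$ and $\delta^2\le\delta^2\nu=\gamma E\le C\gamma\|g\|$. The remainder in (13c) is then $O(h\eta M\|g\|^2)$, and $w=M$. It follows that

$$
X^+\le X\exp\big(-h\nu/(2L)\big).
$$

Throughout this stage, $1<\nu\le X\le a\lambda$ and $h\nu\le1$. The sum of $h\nu$ over the stage is therefore at most $C\ell$. This bounds both its duration in $t_j$ and the increase of $Y$. Altogether, $t_{j_1}\le C\ell$ and $Y_0\le Y_{j_1}\le[Y_0]_++C\ell$.

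*Case 2: $\nu<-2$ until the strip is entered.* By (14b),

$$
-2h|\nu|\le Y^+-Y\le-h.
$$

Since $Y=X-\nu>2$ before entry, $j_1$ is finite, and $Y_{j_1}+t_{j_1}\le Y_0$.

Suppose also that $V_0\ge v$. In this case $w\le-M/3$. If $V\ge v$ and $\varepsilon$ is small in terms of $v$, then (13c) gives $V^+-V\ge hMv/(6L)$. By induction, this holds until entry. Since $V\le a$, we get $\sum_{j<j_1}hM_j\le6La/v$. Hence $t_{j_1}\le C$ and $Y_{j_1}\ge Y_0-C$. ∎

### F. Proof of Lemma 6

By (21), for $j\ge j_1$,

$$
w_j\ge-\omega_j,\qquad \omega_j:=C\eta+(1-h)^{j-j_1},\qquad \sum_{i=j_1}^{j-1}h\omega_i\le C\eta(t_j-t_{j_1})+1. \tag{22}
$$

By (14b),

$$
Y_j=Y_{j_1}-(1+O(\eta))(t_j-t_{j_1})+\sum_{i=j_1}^{j-1}hw_i. \tag{23}
$$

These two relations prove (16a).

For the upper bound, set $\phi:=\log(1+X)$ and $\kappa:=\lambda\|g\|^2/(1+X)$. By (4), $\Pi\le L(1+X)$ and $\kappa\le L$. Also $\kappa\ge1/(2L)$ when $X\ge1$. In the strip, (14c) and the concavity of the logarithm give

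$$
\phi^+-\phi\le-h\kappa w+Ch\eta. \tag{24}
$$

As long as $X_j\ge1$, we can use $w_j+\omega_j\ge0$ to obtain

$$
\phi_{j+1}-\phi_j\le-\frac h{2L}(w_j+\omega_j)+Lh\omega_j+Ch\eta.
$$

We have $0\le\phi\le C\ell$. Summing and using (22) gives

$$
\sum_{i=j_1}^{j-1}hw_i\le C\ell+C\eta(t_j-t_{j_1}),
$$

provided that $X_i\ge1$ for $j_1\le i<j$. Together with (23) and (15), this proves the inequality (16b) for all such $j$. Since $Y_j\ge-1$ in the strip, $j_2$ must be finite. ∎

### G. Proof of Lemma 7

Set $w_\star:=1/(2+2L\exp(1+2L))$. We first prove by induction that, for $j\ge j_2$,

$$
\phi_j\le1+2Lh\sum_{i=j_2}^{j-1}(1-h)^{i-j_2},\qquad w_j\ge w_\star-2(1-h)^{j-j_2}. \tag{25}
$$

Both bounds hold at $j_2$. Suppose that they hold at $j$. Then $\phi_j\le1+2L$, and so $\Pi_j^{-1}\ge2w_\star$. For small $\varepsilon$, (21) gives

$$
[w_\star-w_{j+1}]_+\le(1-h)[w_\star-w_j]_+,
$$

which proves the second bound at $j+1$.

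If $X_j<1$, then (24) gives $\phi_{j+1}\le\log2+Ch\le1$. If $X_j\ge1$, it gives

$$
\phi_{j+1}-\phi_j\le-\frac{hw_\star}{2L}+2Lh(1-h)^{j-j_2}+Ch\eta\le2Lh(1-h)^{j-j_2}.
$$

This proves (25). Hence $X_j\le C$ for $j\ge j_2$. Moreover, $w_j\ge w_\star/2$ for $j\ge j_3$, where $t_{j_3}\le t_{j_2}+C$.

For $j\ge j_3$, we use (13c), Young's inequality, and $E^2\le2aV+2y^2$ to get

$$
V^+\le(1-c_1h)V+Ch(\eta y^2+\delta^4)
$$

for a fixed $c_1>0$. By (13b), $|y^+|\le(1-h/2)|y|+Ch(\sqrt V+\delta^2)$. The convexity of the square then gives, for a fixed $C_2$,

$$
(y^+)^2\le(1-h/2)y^2+C_2h(V+\delta^4).
$$

For small $\varepsilon$, the function $U:=V+c_1y^2/(2C_2)$ therefore satisfies $U^+\le(1-ch)U+Ch\delta^4$. By Lemma 4, $U$ is bounded at all times. The claim follows because $t_{j_3}-t_{j_2}\le C$. ∎

### H. Proof of Theorem 4

Let $\tau$ be the first $k$ with $K^k\notin\mathcal S(J_{\max}+1)$. It is a stopping time for $\mathcal F_k:=\sigma(D^0,\dots,D^{k-1})$. For small $\delta_0$, the failure of (a) implies $\tau>\delta^{-2}$. Also, for $k<\tau$, the segment from $K^k$ to $K^k+\delta D^k$ lies in $\mathcal S(J_{\max}+2)$. On this set, $J_T$ and $\nabla J_T$ are bounded uniformly in $T$ by Lemma 2.

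If $\eta$ exceeds a constant $\bar\eta$, the first step gives $\tau=1$, and (a) occurs. We may therefore assume $\eta\le\bar\eta$, so that $\gamma\le\bar\eta\delta_0$ is small.

Let $\Delta^k:=K^{k+1}-K^k$. On $\{k<\tau\}$, we have $0\le z^k\le C\min\{1,\gamma k\}$. Since $D^k$ has zero mean and is independent of $\mathcal F_k$, on the same event

$$
\|\Delta^k\|\le C\eta,\qquad \big\|\mathbb E[\Delta^k\mid\mathcal F_k]\big\|\le C\eta\delta=C\gamma. \tag{26}
$$

Choose $c_2\in(0,1]$ so that $z^k\le\underline J/2$ whenever $k<\tau$ and $k\le k_2:=\lfloor c_2/\gamma\rfloor$. For these $k$, we have $\|\Delta^k\|\ge c\eta$. For small $\delta_0$, we also have $k_2\ge c_2/(2\gamma)$.

The process $\|K^{k\wedge\tau}-K^0\|^2$ is bounded by a constant. Summing its expected increments and using (26) gives

$$
C\ge c\eta^2k_2\,\mathbb P(\tau>k_2)-C\gamma k_2.
$$

Hence $\mathbb P(\tau>k_2)\le C_3/\lambda$ for a fixed $C_3$. Set $\Lambda:=\max\{1,C_3/p\}$. If $\lambda\ge\Lambda$, then $k_2\le\delta^{-2}$, and (a) occurs with probability at least $1-p$.

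If $\lambda<\Lambda$, consider the Doob decomposition of $K^{k\wedge\tau}-K^0$ for $k\le c_0\delta^{-2}$, with $c_0\le1$. By (26), its predictable part has norm at most $C\Lambda c_0$. Its martingale part has second moment at most $C\Lambda^2c_0$. For small $c_0$, Doob's maximal inequality shows that the stopped process reaches norm $r_0$ with probability at most $p$. If both (a) and (b) fail, it does reach that norm. ∎

## References

[1] G. Carnevale, N. Mimmo, and G. Notarstefano, "Data-driven LQR with finite-time experiments via extremum-seeking policy iteration," arXiv:2412.02758, 2024.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[3] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

[4] J.-Y. Choi, M. Krstić, K. B. Ariyur, and J. S. Lee, "Extremum seeking control for discrete-time systems," *IEEE Trans. Autom. Control*, vol. 47, no. 2, 2002.

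[5] N. Mimmo, G. Carnevale, A. Testa, and G. Notarstefano, "Extremum seeking tracking for derivative-free distributed optimization," arXiv:2110.04234, 2021.

[6] X. Yang and E. Fridman, "A robust time-delay approach to extremum seeking via ISS analysis of the averaged system," arXiv:2302.01732, 2023.

[7] G. Bousquet and J.-J. Slotine, "Large gain stability of extremum seeking and higher-order averaging theory," arXiv:1303.4474, 2013.

[8] X. Chen, Y. Tang, and N. Li, "Improve single-point zeroth-order optimization using high-pass and low-pass filters," in *Proc. ICML*, 2022.

[9] "Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing," arXiv:2612.16645, 2026.

[10] C. K. Lauand and S. Meyn, "Extremely fast convergence rates for extremum seeking control with Polyak-Ruppert averaging," arXiv:2206.00814, 2022.

[11] J. Feiling, M.-A. Belabbas, and C. Ebenbauer, "Gradient approximation and multi-variable derivative-free optimization based on non-commutative maps," arXiv:2006.00801, 2020.

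[12] S. L. Smith, B. Dherin, D. G. T. Barrett, and S. De, "On the origin of implicit regularization in stochastic gradient descent," in *Proc. ICLR*, 2021.

[13] H. Mohammadi, M. Soltanolkotabi, and M. R. Jovanović, "On the linear convergence of random search for discrete-time LQR," *IEEE Control Syst. Lett.*, vol. 5, no. 3, 2021.

[14] A. Jbara, E. Fridman, and X. Yang, "Extremum seeking of static maps in the presence of unknown large time-varying delays," arXiv:2604.04754, 2026.
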